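# Asymptotically Superexponential Accuracy for the Discrete Fourier Transform on Whole Linogram Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GALE method of Helou et al. approximates the Fourier transform of an $m\times n$ image $\boldsymbol x$ on a linogram ray with $M$ points and arbitrary slope. For each ray it reads at most $(2S+1)M$ entries of a precomputed table and spends at most $8(2S+1)M$ flops. Its error bound is exponential in $S$. We show that this budget allows faster decay. Put $\Lambda=\min\{S,\log M\}$. If $\Lambda$ is large and $n\ge S\Lambda$, a linear method with no larger a table, and the same bounds on reads and flops per ray, has error at most $(C\log^4\Lambda/\Lambda)^S\|\boldsymbol x\|_1$. If $O(M\log M)$ flops per ray are allowed and $n\ge S\log M$, the error constant tends to zero as $M\to\infty$ for each fixed $S\ge2$. The table mixes different points of a ray through a zigzag code. For $M=m$ and tables of size $O(Mn)$, neither effect is possible for a linear method whose entries each serve an interval of slopes, such as GALE with any window. Costs are counted per whole ray in exact arithmetic, and the sizes required are far beyond those of practical imaging.

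## 1. Introduction

Throughout, $\imath=\sqrt{-1}$, $\log$ is the natural logarithm, and $\mathbb Z_h$ is the group of integers modulo $h$. An image is an array $\boldsymbol x\in\mathbb C^{mn}$ with $m$ rows and $n\ge2$ columns, and $\|\boldsymbol x\|_1=\sum|x_{i,j}|$. Its Discrete-Time Fourier Transform (DTFT) is

$$\mathcal D[\boldsymbol x](\xi,\upsilon)=\sum_{i=0}^{m-1}\sum_{j=0}^{n-1}x_{i,j}e^{-\imath(j\xi+i\upsilon)}.$$

Helou, Zibetti, Axel, Block, Regatte and Herman [1] sample the DTFT on linogram rays added one at a time, at golden angle increments. Their method, GALE, builds one table from the image and then serves any ray from it. Their main theorem bounds the resulting error. Here we ask how small the error can be made with the same resources.

### 1.1 Linogram Rays and Evaluation Schemes

As in [1], fix an even $M\ge m$ and a shift $|\sigma|<\pi/(n-1)$. The ray of slope $c=\cot\theta\in[-1,1]$ carries the values

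$$Y_I(c)=\mathcal D[\boldsymbol x](c\upsilon_I,\upsilon_I),\qquad \upsilon_I=\frac{2\pi I}{M}-\sigma,\qquad -\frac M2<I\le\frac M2 .$$

The remaining directions are handled by transposing the image, so we treat only this family.

An *evaluation scheme* has two parts. The first is a table of $T$ linear functionals of $\boldsymbol x$, chosen independently of $c$. The second is a rule which, given $c$, reads some entries and maps them linearly to approximations $\tilde Y_I(c)$. The *error constant* $E$ is the least number such that

$$|Y_I(c)-\tilde Y_I(c)|\le E\|\boldsymbol x\|_1\qquad\text{for all }\boldsymbol x,\ I,\ c. \tag{1}$$

Following [1], a complex product costs 6 real floating point operations (flops) and a complex sum costs 2. Coefficients that do not depend on $\boldsymbol x$ are precomputed and not charged.

GALE has integer parameters $N_L\ge2n$ and $S$. Its table has $M(N_L/2+2S+2)>Mn$ entries, and its budget for each ray is

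$$(2S+1)M\ \text{ entries read},\qquad 8(2S+1)M\ \text{ flops}. \tag{2}$$

For $1<S\le15$, Theorem 2 of [1] bounds its error at the point $I$ by

$$\frac{29.5\,\|\boldsymbol x\|_1}{\pi\,\mathcal I_0\big(S\sqrt{\tau_I^2-\varpi_I^2}\big)}, \tag{3}$$

where $\mathcal I_0$ is the modified Bessel function and $|\varpi_I|<\pi<\tau_I<2\pi$. This bound is never below $e^{-2\pi S}\|\boldsymbol x\|_1$.

The scheme constructed here uses at most $Mn$ table entries and has the following features.

- If $\Lambda=\min\{S,\log M\}$ is large and $n\ge S\Lambda$, it stays within (2) and achieves $E\le(C\log^4\Lambda/\Lambda)^S$, with $C$ absolute. For large $S\le\log M$ this is $S^{-(1-o(1))S}$.
- If $S\ge2$ is fixed and $n\ge S\log M$, it achieves $E\le(\log M)^{1-S+o(1)}$ as $M\to\infty$. It then still reads at most $(2S+1)M$ entries per ray, but spends $O(M\log M)$ flops.
- Its table is built in $O(Mn(\log(Mn)+S))$ flops.

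The gain is shared by the $M$ points of a ray. An isolated point may depend on more than $2S+1$ entries. Our constants are also very large, so these statements concern growth rates and give no speedup at present image sizes.

### 1.2 Earlier Work

The bound (3) rests on Fourmont's analysis of the Kaiser–Bessel window [2]. Later estimates allow every $S\ge2$. At oversampling factor $\mu\ge5/4$, Potts and Tasche [3, 4] bound the error for several windows by $e^{-2\pi S\sqrt{1-1/\mu}}$ times a power of $S$. Barnett [5] comes arbitrarily close to this exponent with the exponential of semicircle kernel. Fessler and Sutton [6] optimize the interpolation weights, and Huang and Zhang [7] find sharp rates for recovery from consecutive samples. At fixed oversampling, the error in all these methods is exponential in $S$.

Ruiz-Antolín and Townsend [8] reach accuracy $\varepsilon$ with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ terms per point. Each term needs its own Fast Fourier Transform (FFT), so their table grows by that same factor. We obtain this order of work per point from a table whose size does not grow with the accuracy. Fast multipoint evaluation [9] requires the points in advance, and the polynomial evaluation structure of Kedlaya and Umans [10] is nonlinear and of superlinear size. Both lie outside the setting of (1).

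Our main tool is borrowed from coding theory. The parity pattern (8) below is that of the zigzag codes of Tamo, Wang and Bruck [11], and the same kind of cancellation underlies the coded caching of Maddah-Ali and Niesen [12]. Codes have also been used to reduce access or bandwidth in other linear computations [13, 14]. We also use Fourier extension by a smooth cutoff, for which see Boyd [15]. What we add is the application of zigzag parities to short arcs of band-limited functions, with a decoder that fits within (2).

Section 2 constructs the approximation and bounds its error. Section 3 counts the costs and proves the main result, Theorem 4. Section 4 gives lower bounds, and Section 5 concludes. The appendix proves an approximation lemma.

## 2. Mathematical Foundations

Summing over $i$ first, as in [1], gives

$$X_{I,j}=\sum_{i=0}^{m-1}x_{i,j}e^{-\imath i\upsilon_I},\qquad Y_I(c)=e^{-\imath(n-1)c\upsilon_I/2}g_I(c), \tag{4}$$

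where

$$g_I(c)=\sum_{j=0}^{n-1}X_{I,j}\,e^{-\imath(j-(n-1)/2)\upsilon_Ic}.$$

The coefficients of $g_I$ have $\ell^1$ norm at most $\|\boldsymbol x\|_1$. Its frequencies have modulus at most $(n-1)|\upsilon_I|/2\le\pi n|I|/M+\pi/2$. A ray requires the values of all $M$ functions $g_I$ *at one common argument*, and this is what we exploit.

Fix integers $\nu,L,h,q,r$ such that

$$L\ge\nu\ge7,\qquad h\ge2,\qquad r\ge1,\qquad q\ge2\text{ is a power of two}, \tag{5}$$

$$K:=\nu^2L\le n,\qquad H:=h^q\le M. \tag{6}$$

Let $\mathcal T_K$ be the span of the functions $e^{\imath k\phi}$ with $-K/2<k\le K/2$. We first replace each $g_I$ locally by an element of $\mathcal T_K$.

**Lemma 1.** *There is a function $\psi$, depending only on $\nu$ and $L$, with the following property. Let $f(\phi)=\sum_ja_je^{\imath\omega_j\phi}$ be a finite sum with real $|\omega_j|\le K(1/2-1/\nu)$ and $\sum|a_j|\le A$. Let $p\in\mathcal T_K$ interpolate $\psi f$ at the points $2\pi k/K$, $-K/2<k\le K/2$. Then $|p|\le2A$ on $\mathbb R$, and*

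$$|p(\phi)-f(\phi)|\le e^{-L}A\qquad\text{for }|\phi|\le\pi(1-4/\nu).$$

The proof is in the appendix.

Split the indices $I$ into *groups* of $H$ consecutive values. Complete the last group, if necessary, with dummy indices for which $g_I=0$. The total number $M'$ of indices satisfies $M'<M+H\le2M$.

For a given group, let $I_*$ be the largest $|I|$ among its true indices, and set

$$\Omega=\frac{\pi nI_*}{M}+\frac\pi2,\qquad \lambda=\frac K\Omega\Big(\frac12-\frac1\nu\Big),\qquad \Delta=2\pi\lambda\Big(1-\frac4\nu\Big).$$

Cover $[-1,1]$ by $B=\lceil2/\Delta\rceil$ adjacent *blocks* of length $\Delta$, with centers $c_b=-1+(b+1/2)\Delta$ for $0\le b<B$. Every slope can then be written as

$$c=c_b+\lambda\phi,\qquad|\phi|\le\pi(1-4/\nu). \tag{7}$$

For each index $I$ in the group, Lemma 1 applies to $f(\phi)=g_I(c_b+\lambda\phi)$ with $A=\|\boldsymbol x\|_1$.

Now fix a group and a block. Label the $H$ indices by vectors $\boldsymbol y=(y_0,\dots,y_{q-1})\in\mathbb Z_h^q$, and let $p_{\boldsymbol y}$ be the polynomial given by Lemma 1. Write $\boldsymbol e_v$ for the unit vectors of $\mathbb Z_h^q$, and put $\zeta_v=2\pi v/q$. For $1\le s<h$ define the *parity functions*

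$$\Pi_{\boldsymbol y,s}(t)=\sum_{v=0}^{q-1}p_{\boldsymbol y+s\boldsymbol e_v}(\zeta_v+t). \tag{8}$$

They will be needed only for $|t|\le\pi/q$. Let $\tilde\Pi_{\boldsymbol y,s}$ be the polynomial of degree less than $r$ that interpolates $\Pi_{\boldsymbol y,s}$ at the Chebyshev points

$$t_a=\frac\pi q\cos\frac{(2a-1)\pi}{2r},\qquad1\le a\le r.$$

For this group and block, the table holds the $K$ coefficients of every $p_{\boldsymbol y}$ and all the values $\Pi_{\boldsymbol y,s}(t_a)$.

Given a slope (7), choose $u\in\{0,\dots,q-1\}$ and $|t|\le\pi/q$ with $\phi\equiv\zeta_u+t\pmod{2\pi}$. We read only the entries of this block whose label has $y_u=0$. These determine $p_{\boldsymbol y}$ whenever $y_u=0$, and for such labels we set $\tilde p_{\boldsymbol y}=p_{\boldsymbol y}(\zeta_u+t)$.

Every other label is uniquely of the form $\boldsymbol y+s\boldsymbol e_u$ with $y_u=0$ and $1\le s<h$. For it we set

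$$\tilde p_{\boldsymbol y+s\boldsymbol e_u}=\tilde\Pi_{\boldsymbol y,s}(t)-\sum_{v\ne u}p_{\boldsymbol y+s\boldsymbol e_v}(\zeta_v+t). \tag{9}$$

For $v\neq u$, coordinate $u$ of $\boldsymbol y+s\boldsymbol e_v$ is zero. Hence every term on the right of (9) is determined by entries that were read. Finally, if $I$ has label $\boldsymbol z$, we put

$$\tilde Y_I(c)=e^{-\imath(n-1)c\upsilon_I/2}\,\tilde p_{\boldsymbol z}. \tag{10}$$

**Theorem 2.** *Under (5) and (6), the scheme (10) has error constant*

$$E\le e^{-L}+4q\Big(\frac{e\pi K}{4qr}\Big)^r.$$

*Proof.* Put $A=\|\boldsymbol x\|_1$. By Lemma 1, $p_{\boldsymbol z}(\phi)$ differs from $g_I(c)$ by at most $e^{-L}A$. In view of (4) and (10), it remains to bound $\tilde p_{\boldsymbol z}-p_{\boldsymbol z}(\phi)$.

This difference is zero if $z_u=0$. If $\boldsymbol z=\boldsymbol y+s\boldsymbol e_u$ as in (9), then (8) and periodicity give

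$$\tilde p_{\boldsymbol z}-p_{\boldsymbol z}(\phi)=\tilde\Pi_{\boldsymbol y,s}(t)-\Pi_{\boldsymbol y,s}(t).$$

The function $\Pi_{\boldsymbol y,s}$ belongs to $\mathcal T_K$ and is bounded by $2qA$. By Bernstein's inequality, its $r$th derivative is bounded by $2qA(K/2)^r$. Also $\prod_a|t-t_a|\le2(\pi/(2q))^r$ for $|t|\le\pi/q$.

The interpolation remainder, in the Hermite–Genocchi form valid for complex functions, now gives

$$|\tilde\Pi_{\boldsymbol y,s}(t)-\Pi_{\boldsymbol y,s}(t)|\le\frac{4qA}{r!}\Big(\frac{\pi K}{4q}\Big)^r.$$

The claim follows from $r!\ge(r/e)^r$. ∎

Increasing $q$ has the effect of oversampling, because it shortens the interval on which we interpolate. But the number of parity values per label and block, $(h-1)r$, does not depend on $q$. A larger $q$ requires larger groups, and a long ray supplies them.

## 3. Computational Algorithm Formulation

### 3.1 Building and Reading the Table

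Both phases use one routine. For $p(\phi)=\sum_k\hat p_ke^{\imath k\phi}\in\mathcal T_K$,

$$p(\zeta_v+t)=\sum_{l=0}^{q-1}e^{2\pi\imath lv/q}\sum_{k\equiv l\ (\mathrm{mod}\ q)}\hat p_ke^{\imath kt}. \tag{11}$$

The inner sums cost at most $8K$ flops in total. A radix-two FFT then gives the values for all $v$ in at most $5q\log_2q$ flops.

**Algorithm 1 (table).**

1. Compute the $X_{I,j}$ with $n$ FFTs of length $M$.
2. For each $I$, compute $g_I$ at the points $c_b+2\pi\lambda k/K$, for $0\le b<B$ and $-K/2<k\le K/2$.
3. For each index and block, multiply these values by $\psi(2\pi k/K)$ and apply an FFT of length $K$. Store the resulting coefficients of $p_{\boldsymbol y}$.
4. Compute all $p_{\boldsymbol y}(\zeta_v+t_a)$ by (11). Form and store the sums $\Pi_{\boldsymbol y,s}(t_a)$.

**Algorithm 2 (ray of slope $c$).** For each group:

1. Determine $b$, $u$ and $t$, and read the entries of block $b$ with $y_u=0$.
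2. For each label with $y_u=0$, compute $p_{\boldsymbol y}(\zeta_v+t)$ for all $v$ by (11).
3. Evaluate (9), obtaining $\tilde\Pi_{\boldsymbol y,s}(t)$ from its $r$ stored values with real Lagrange weights.
4. Output (10).

### 3.2 Memory Requirements and Operation Counts

**Proposition 3.** *Under (5) and (6), the table size satisfies*

$$T\le\frac{Mn}{2}\Big(1+\frac{(h-1)r}{K}\Big)\frac{1+6H/M+8K/n}{1-6/\nu}. \tag{12}$$

*Algorithm 2 reads at most $M'(K/h+r)$ entries, and its flop count is at most*

$$M'\Big(\frac{8K+5q\log_2q}{h}+4r+2q+6\Big). \tag{13}$$

*Algorithm 1 takes $O\big(Mn\,[\log(Mn)+r+rq(h+\log q)/K]\big)$ flops.*

*Proof.* Each index accounts for $B(K+(h-1)r)$ entries. Since $(1-2/\nu)(1-4/\nu)\ge1-6/\nu$,

$$KB\le K+\frac{2K}\Delta\le\frac{K+1+2nI_*/M}{1-6/\nu}. \tag{14}$$

We sum this over the $M'$ indices. For a true index, $I_*\le|I|+H$, and $\sum|I|=M^2/4$. There are fewer than $H$ dummy indices, and for them $I_*\le M/2$. Thus $\sum I_*\le M^2/4+3MH/2$, and

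$$\sum KB\le\frac{2M(K+1)+Mn/2+3nH}{1-6/\nu}\le\frac{Mn}2\cdot\frac{1+6H/M+8K/n}{1-6/\nu}. \tag{15}$$

This proves (12).

In each group, exactly $H/h$ labels have $y_u=0$. For each of them we read $K+(h-1)r$ entries and apply (11) once. Each evaluation of (9) costs at most $4r+2q$ flops, and each evaluation of (10) costs 6. This gives the count of reads and (13).

Step 1 of Algorithm 1 costs $O(Mn\log M)$. The distance $\Delta$ between block centers is $\nu(\nu-4)L$ times the node spacing $2\pi\lambda/K$, and this integer is less than $K$. The points of Step 2 therefore lie in one arithmetic progression with at most $KB$ terms. By (14), $KB=O(n)$. So one Chirp-Z transform [16] computes these values in $O(n\log n)$ flops for each $I$.

By (15), there are $O(Mn/K)$ pairs of an index and a block. Each pair costs $O(K\log K)$ in Step 3 and $O(r(K+q\log q)+hrq)$ in Step 4. Adding these costs completes the proof. ∎

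### 3.3 Choice of the Parameters

We can now state the main result. The parameter $\rho$ controls the table size. The value $\rho=1/2$ gives at most $Mn$ entries, fewer than GALE uses for any $N_L\ge2n$.

**Theorem 4.** *For each $\rho\in(0,1)$ there is a $\Lambda_0(\rho)$ with the following property. Let $S\ge1$ be an integer, let*

$$\Lambda_0(\rho)\le\Lambda\le\min\{\log M,\ n/S\},$$

*and put*

$$\nu=\lceil\log\Lambda\rceil,\qquad r=\big\lfloor(2S+1)(1-\rho-7/\nu)\big\rfloor.$$

*Then there is an evaluation scheme such that:*

1. *its table has at most $Mn/(2\rho)$ entries and is built in $O_\rho(Mn(\log(Mn)+S))$ flops;*
2. *each ray reads at most $(2S+1)M$ entries;*
3. *each ray takes at most $8(2S+1)M$ flops if $\Lambda\le S$, and at most $8(2S+1)M+\Lambda M$ flops in any case;*
4. *for every image, every $I$ and every $c\in[-1,1]$,*

$$|Y_I(c)-\tilde Y_I(c)|\le\Lambda\Big(\frac{5\nu^4}{\Lambda}\Big)^r\|\boldsymbol x\|_1. \tag{16}$$

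*One may take $\Lambda_0(1/2)=e^{28}$.*

*Proof.* Choose $\Lambda_0$ so that all $\Lambda\ge\Lambda_0$ satisfy

$$\nu\ge\frac{14}{1-\rho},\qquad\Lambda\ge48\nu^4,\qquad1+\frac{\nu^3}\rho\le e^{\nu/2}.$$

For $\rho=1/2$ these hold when $\Lambda\ge e^{28}$. Put $\gamma=1-\rho-7/\nu$, so that $\gamma\ge7/\nu$.

If $r=0$, the scheme that outputs zero satisfies (16). Assume $r\ge1$ and take

$$L=r\nu,\qquad K=r\nu^3,\qquad h=\lceil\gamma\nu^3/\rho\rceil,$$

with $q$ the power of two in $(\Lambda/(2\nu),\Lambda/\nu]$. Then $q\ge6$ and $7\nu^2\le h\le e^{\nu/2}$. Hence $H\le e^{\Lambda/2}$. Using $M\ge e^\Lambda$, $r\le3S$ and $n\ge S\Lambda$, we obtain

$$\frac HM\le e^{-\Lambda/2}\le\frac1{12\nu},\qquad\frac Kn\le\frac{3\nu^3}\Lambda\le\frac1{16\nu}. \tag{17}$$

In particular, (5) and (6) hold.

*Table.* We have $1+(h-1)r/K\le1+\gamma/\rho=(1-7/\nu)/\rho$. By (12) and (17),

$$T\le\frac{Mn}{2\rho}\cdot\frac{(1-7/\nu)(1+1/\nu)}{1-6/\nu}\le\frac{Mn}{2\rho}.$$

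The construction cost follows from Proposition 3, since $rq(h+\log q)/K=O_\rho(q)$ and $q\le\log M$.

*Reads.* Since $K/h\le r\rho/\gamma$ and $r\le(2S+1)\gamma$,

$$M'\Big(\frac Kh+r\Big)\le M\Big(1+\frac1{12\nu}\Big)\frac r\gamma\Big(1-\frac7\nu\Big)\le(2S+1)M. \tag{18}$$

*Flops.* We have $h\ge7\nu^2\ge5\log_2q$ and $q\ge6$. By (18), the quantity (13) is therefore at most

$$8(2S+1)M+4M'(q-r).$$

If $\Lambda\le S$, then $r\ge\lfloor S/\nu\rfloor\ge q$, so the last term is not positive. In any case it is at most $8M\Lambda/\nu\le\Lambda M$.

*Error.* We have $e^{-L}\le\Lambda^{-r}$ and

$$\frac{e\pi K}{4qr}\le\frac{e\pi\nu^4}{2\Lambda}\le\frac{5\nu^4}\Lambda.$$

Since $1+4q\le\Lambda$, Theorem 2 gives (16). ∎

**Corollary 5.** *With a table of at most $Mn$ entries and at most $(2S+1)M$ entries read per ray, the following error constants are attainable.*

*(a) If $\Lambda=\min\{S,\log M\}\ge e^{28}$ and $n\ge S\Lambda$, then with at most $8(2S+1)M$ flops per ray,*

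$$E\le\Big(\frac{C\log^4\Lambda}{\Lambda}\Big)^S,$$

*where $C$ is an absolute constant.*

*(b) If $S\ge2$ is fixed, $M\to\infty$ and $n\ge S\log M$, then with $O(M\log M)$ flops per ray,*

$$E=O_S\Big(\frac{(\log\log M)^{4S}}{(\log M)^{S-1}}\Big).$$

*Proof.* Take $\rho=1/2$ in Theorem 4, so that $S-14S/\nu-1\le r\le S$.

In case (a), $\Lambda^{14S/\nu}\le e^{14S}$ and $\Lambda^2\le S^2\le e^S$. Hence (16) gives $E\le(5e^{15}\nu^4/\Lambda)^S$.

In case (b), take $\Lambda=\log M$. Then $r=S$ as soon as $\nu\ge14(2S+1)$, and (16) gives the claim. ∎

Part (b) covers the range $1<S\le15$ of (3), at the price of the additional flops. For any fixed $\rho<1$ and $\Lambda\le S$, the calculation in part (a) gives

$$\log E\le-(2(1-\rho)-o(1))\,S\log\Lambda\qquad(\Lambda\to\infty).$$

Thus, under the size conditions of Theorem 4, the superexponential rate persists for tables of about $Mn/2$ entries, roughly half the least size allowed in [1].

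## 4. Comparison with Local Methods

Call a scheme *local* if, for each table entry, the set of slopes at which it is read is an interval or is empty. GALE is local for every choice of window and weights, since its entry $(I,J)$ is read when $|J-cN_L/4|\le S$. So are piecewise polynomial methods and methods with several windows and consecutive stencils. Our scheme is not local, because an entry is read on all the arcs $u$ for which $y_u=0$.

**Theorem 6.** *Let $M=m\ge4$, and let $S\ge1$ be an integer.*

*(a) Let $P\ge n\ge6S+4$. Every local scheme with at most $MP$ table entries that reads at most $(2S+1)M$ entries per ray satisfies*

$$E\ge\Big(\frac n{800P}\Big)^{6S+3}.$$

*(b) Let $n>6$ and $0<\delta<1$. Every scheme with $T\le(1-\delta)M(n/2-3)$ satisfies $E\ge\sqrt\delta$.*

*Proof.* Since $M=m$, the map from column $j$ of $\boldsymbol x$ to $(X_{I,j})_I$ is $\sqrt M$ times a unitary map. Also, by (1), the matrix taking $\boldsymbol x$ to any list of errors $Y_I(c)-\tilde Y_I(c)$ has entries of modulus at most $E$.

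(a) Divide $[-1,1)$ into $\lceil P/S\rceil$ equal half-open intervals. Each has length greater than $S/P$. One of them, $[\alpha,\alpha')$, contains the left endpoints of the reading intervals of at most $SM$ entries. Any other entry read in $[\alpha,\alpha')$ is read at $\alpha$. So at most $(3S+1)M$ entries serve all slopes in $[\alpha,\alpha+S/P]$.

Put $R=6S+3$, $d=\lfloor(n-1)/R\rfloor\ge1$, and

$$c_k=\alpha+\frac{kS}{RP},\qquad0\le k\le R.$$

Call $I$ *outer* if $|\upsilon_I|\ge\pi/4$. At most $M/4+1\le M/2$ indices are not outer.

Consider the images supported on the columns $0,d,\dots,Rd$ for which $X_{I,j}=0$ whenever $I$ is not outer. They form a space of dimension at least $(R+1)M/2=(3S+2)M$. This space has a subspace $\mathcal V$, of dimension at least $M$, on which all the entries counted above vanish. For $\boldsymbol x\in\mathcal V$, every $\tilde Y_I(c_k)$ is zero.

For $\boldsymbol x\in\mathcal V$ and outer $I$,

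$$Y_I(c_k)=\sum_{l=0}^RX_{I,ld}\,z_k^l,\qquad z_k=e^{-\imath d\upsilon_Ic_k}.$$

The $z_k$ are equally spaced on an arc of length $\beta=d|\upsilon_I|S/P$. From $(n-1)|\upsilon_I|\le\pi n$, $d\ge n/(2R)$ and $R\le9S$, we get

$$\frac{\pi n}{72P}\le\beta\le\pi.$$

Therefore $|z_k-z_{k'}|\ge2\beta|k-k'|/(\pi R)$. The numerator of each Lagrange polynomial has coefficients of $\ell^1$ norm at most $2^R$. Lagrange interpolation thus gives

$$\sum_l|X_{I,ld}|\le\max_k|Y_I(c_k)|\,\Big(\frac{\pi R}\beta\Big)^R\sum_{k=0}^R\frac1{k!\,(R-k)!}\le\Big(\frac{2\pi e}\beta\Big)^R\max_k|Y_I(c_k)|.$$

With $\kappa=n/(144eP)$, it follows that

$$\sum_{I,k}|Y_I(c_k)|^2\ge\kappa^{2R}\sum_{I,j}|X_{I,j}|^2=\kappa^{2R}M\|\boldsymbol x\|_2^2\qquad(\boldsymbol x\in\mathcal V).$$

The error matrix, restricted to the pairs $(I,c_k)$ and the chosen image columns, is square of order $M(R+1)$. Applying it to an orthonormal basis of $\mathcal V$ shows that its squared Frobenius norm is at least $\kappa^{2R}M^2$. Hence

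$$E\ge\frac{\kappa^R}{R+1}\ge\Big(\frac\kappa2\Big)^R.$$

The claim follows because $288e<800$.

(b) For each $I$, put $n_I=\lfloor n\min\{|\upsilon_I|,\pi\}/\pi\rfloor$ and take the slopes

$$1-\frac{2\pi k}{n|\upsilon_I|}\in(-1,1],\qquad0\le k<n_I.$$

The corresponding functionals $\boldsymbol x\mapsto Y_I(c)$ are mutually orthogonal, and each has squared norm $mn$. Since $n_I\ge2n|I|/M-3$, their number $D$ is at least $M(n/2-3)$.

Their approximations form a matrix of rank at most $T$. By the Eckart–Young theorem, the squared Frobenius error is at least $(D-T)mn$. The matrix has $Dmn$ entries, so $E^2\ge1-T/D\ge\delta$. ∎

Part (b) shows that Theorem 4 cannot be extended to $\rho>1$. Part (a) shows that, for $M=m$ and $P=O(n)$, no choice of window gives either conclusion of Corollary 5.

For example, let $M=m=n\to\infty$, and ask for $E\le\varepsilon=M^{-a}$ with $a>0$ fixed. A local scheme with a table of size $O(M^2)$ needs $S=\Omega(\log(1/\varepsilon))$. By Corollary 5(a), a table with $M^2$ entries and the budget (2) suffice with

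$$S=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

## 5. Conclusions

The exponential rate in the GALE error bound is a consequence of locality, and the budget (2) does not impose it. When $\Lambda=\min\{S,\log M\}$ is large and $n\ge S\Lambda$, a coded table of no greater size raises the exponent from order $S$ to order $S\log\Lambda$. The bound is uniform in the slope, so it applies to golden angle sampling and to every other sequence of linogram rays.

We have not shown that the order $S\log\Lambda$ is optimal among all schemes. Our constants were chosen to keep the proofs short, and we report no numerical experiments. Whether coding across a ray can be useful at practical sizes remains to be studied.

## Appendix. Proof of Lemma 1

We use a Jackson-type kernel. Put $\alpha=2\pi/\nu$ and $\beta=e/\alpha$. Let $\chi$ be the probability density proportional to $(\sin(\beta\phi)/(\beta\phi))^{2L}$, and define

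$$\psi=\chi*\mathbf 1_{[-\pi+\alpha,\ \pi-\alpha]},\qquad\epsilon=\int_{|\phi|\ge\alpha}\chi(\phi)\,d\phi.$$

For $|w|\le L^{-1/2}$ we have $(\sin w/w)^{2L}\ge(1-w^2/6)^{2L}\ge1-Lw^2/3$. Hence $\int_{\mathbb R}(\sin w/w)^{2L}dw\ge16/(9\sqrt L)$. Since $L\ge7$,

$$\epsilon\le\frac{9\sqrt L}{16}\cdot2\int_e^\infty w^{-2L}\,dw=\frac{9e\sqrt L}{8(2L-1)}\,e^{-2L}\le e^{-2L}.$$

The translates of $[-\pi+\alpha,\pi-\alpha]$ by multiples of $2\pi$ are disjoint. Those by nonzero multiples lie at distance at least $\alpha$ from $[-\pi,\pi]$. Therefore $\psi\geq0$, and

$$\sum_{j\in\mathbb Z}\psi(\phi+2\pi j)\le1\quad(\phi\in\mathbb R),\qquad\sum_{j\ne0}\psi(\phi+2\pi j)\le\epsilon\quad(|\phi|\le\pi). \tag{19}$$

Moreover, $1-\epsilon\le\psi(\phi)\le1$ for $|\phi|\le\pi-2\alpha=\pi(1-4/\nu)$.

The Fourier transform of $\psi$ is supported in $[-2L\beta,2L\beta]$, and $2L\beta=eL\nu/\pi<K/\nu$. So the Fourier transform of $\psi f$ is supported in $(-K/2,K/2)$. The uniformly convergent periodization

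$$p^*(\phi)=\sum_{j\in\mathbb Z}(\psi f)(\phi+2\pi j)$$

therefore belongs to $\mathcal T_K$. Since $|f|\le A$, the estimates above give $|p^*|\le A$ everywhere, and $|p^*-f|\le2\epsilon A$ for $|\phi|\le\pi(1-4/\nu)$.

By (19), the polynomial $p-p^*\in\mathcal T_K$ has modulus at most $\epsilon A$ at the $K$ interpolation points. The discrete Parseval identity and the Cauchy–Schwarz inequality then give $|p-p^*|\le\sqrt K\,\epsilon A$ everywhere. Finally, $K\le L^3$, so

$$(2+\sqrt K)\,\epsilon\le(2+L^{3/2})e^{-2L}\le e^{-L}.$$

Both assertions follow. ∎
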